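# The Best Systematic DFT Frames: Sharp Asymptotics Near Half Rate and Optimal Order at Every Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A systematic DFT frame places the data in $k$ of the $n$ samples of a BCH-DFT codeword. Vaezi and Labeau rank the possible placements by codeword variance and assert that even spacing is best. We study the excess of this variance over $\max(1,2k/n)$ and determine its minimum, up to absolute constant factors, for all $n$ and $k$. Near half rate we obtain two sharp terms. If $\varepsilon=|n-2k|/n$ is positive and below an absolute constant, and $\ell=\log(1/\varepsilon)$, the minimum is $\frac{2\varepsilon}{\pi^2}(\ell^2-2\ell\log\ell+O(\ell))$. An explicit placement attains this expression, while every evenly spaced placement misses the second term. In this range, each optimal placement has on the order of $|n-2k|\ell$ gaps that even spacing forbids.

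## I. Introduction

Redundant signal expansions, or *frames*, protect data against noise and loss. The frames formed by consecutive columns of the discrete Fourier transform (DFT) matrix are the BCH-DFT codes. Parity-based distributed source coding needs them in *systematic* form, with the $k$ data samples appearing unchanged among the $n$ code samples. The positions of the data determine the codeword variance, and through it the error of a quantizer with a fixed number of levels.

Vaezi and Labeau [1] introduced this design problem. They showed that a tight systematic frame exists exactly when $k$ divides $n$. Their main theorem [1, Theorem 7] asserts, for all $n$ and $k$, that the best frame has every gap between data samples equal to $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Its proof replaces the trace of an inverse Gram matrix by a determinant. These two criteria share their optimum over all spectra of a given trace, but they need not do so over the attainable spectra. The value of the minimum is not estimated there.

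Related work concerns extreme singular values. Berman and Feuer [2] characterize perfectly conditioned Vandermonde matrices of this type. Barnett [3] and Shah and Urschel [4] study the ill-conditioning of contiguous Fourier submatrices. Finite versions of Kadec's $1/4$ theorem [5] appear in [6]–[8], and Chen, Lin and Zhang [9] treat perturbations at and beyond that threshold. Evenly spread rows approach Kadec's threshold as the rate tends to $1/2$. These works do not minimize the variance over all choices of rows.

In this paper, we estimate that minimum. For rates sufficiently close, but not equal, to $1/2$, we prove a lower bound for every choice of rows in terms of its departures from alternation, and we match it by a construction. This gives the two leading terms of the minimum excess variance. It also shows that the rule of [1, Theorem 7] fails for *every* $(n,k)$ in this range, and it counts the violations that an optimal frame must contain. For arbitrary rates, we find the order of the minimum and show that the maximally even sets of Clough and Douthett [10] attain that order.

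The lower bound rests on logarithmic integrals of a rational function. These are variants of Boole's identities [13], and we use them in the manner of Pichorides' subharmonic method for conjugate functions [14].

Section II collects definitions and known facts. Section III gives the construction and exact formulas for the variance. Section IV states the two main bounds, whose proofs are in the Appendix. Section V characterizes the best frames, and Section VI concludes.

Throughout, $c$ and $C$ are positive absolute constants, as are those implied by $O$, $\lesssim$ and $\asymp$. Logarithms are natural, and $\log_+=\max(\log,0)$. Positions are taken modulo $n$, and $|x-y|$ is the circular distance between two positions. We put
$$\delta(x)=\frac n\pi\sin\frac{\pi x}{n},\qquad g(x)=\log\Big|2\sin\frac{\pi x}{n}\Big|.$$

## II. Definitions and Preliminaries

**Definition 1.** For $1\le k<n$, let $G$ have entries $k^{-1/2}\mathrm e^{2\pi\mathrm i xj/n}$, where $x\in\mathbb Z_n$ and $0\le j<k$. A *pattern* is a set $S$ of $k$ rows, called systematic. The other rows are parity rows. With $G_S$ the submatrix on $S$, put $G_{\rm sys}=GG_S^{-1}$ and $K_S=G_SG_S^H$.

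Other BCH-DFT generator matrices, including the real ones, differ from $G$ by row phases and a unitary right factor. These do not affect the quantities below.

**Definition 2.** The *variance* and *excess variance* of $S$ are
$$V(S)=\frac1n\operatorname{tr}(G_{\rm sys}^HG_{\rm sys})=\frac1k\operatorname{tr}K_S^{-1},\qquad \Delta(S)=V(S)-\max(1,2k/n).$$
A pattern is *optimal* if it minimizes $V$. The least excess variance is denoted by $\Delta^*$.

The quantity $V$ is the optimality criterion of [1]. The entries of column $s\in S$ of $G_{\rm sys}$ have moduli $|L_s(x)|$, where
$$L_s(x)=\prod_{y\in S\setminus\{s\}}\frac{\delta(x-y)}{\delta(s-y)}.$$

**Lemma 1.** The excess variance is unchanged if $S$ is replaced by its complement, a pattern of size $(n,n-k)$. It is also unchanged if $S$ is replaced by its repetition $S\cup(S+n)$, a pattern of size $(2n,2k)$.

*Proof.* Let $\sigma_x=1$ on $S$ and $\sigma_x=-1$ elsewhere. Put $W(x)=\sum_{y\ne x}\sigma_yg(x-y)$. Since $\sum_{y\ne x}g(x-y)=\log n$,
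$$L_s(t)^2=\mathrm e^{W(t)-W(s)-2g(t-s)}\qquad(s\in S,\ t\notin S).\tag{1}$$
Complementation negates $W$ and exchanges the roles of $s$ and $t$. It therefore preserves the sum $\Phi$ of the numbers (1), and $n\Delta=\Phi-\max(k,n-k)$.

After repetition, the even and odd columns of the square submatrix are mutually orthogonal. Each of the two groups has the singular values of $G_S$. ∎

**Definition 3.** A pattern is *evenly spaced* if all its cyclic gaps equal $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. For $k\le n/2$, the *maximally even* pattern is $S_0=\{\lfloor jn/k\rfloor:0\le j<k\}$. For $k>n/2$, $S_0$ is the complement of the corresponding pattern of size $(n,n-k)$.

**Proposition 1** (discrete Kadec theorem; [7] for odd $k$, [8] in general; see [9, Remark 2.8]). If $|t_m-m|\le d<1/4$ for $0\le m<k$, then the singular values of $(k^{-1/2}\mathrm e^{2\pi\mathrm i t_mj/k})_{0\le m,j<k}$ lie between $\cos\pi d-\sin\pi d$ and $2-\cos\pi d+\sin\pi d$.

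The next fact is an instance of the known optimality of maximally even sets for convex pair energies [11], [12].

**Proposition 2.** For $k\le n/2$, the pattern $S_0$ maximizes $\det K_S$.

*Proof.* List $S$ increasingly, with $x_{i+k}=x_i+n$. Then
$$\log\det K_S=-k\log k+\sum_{j=1}^{k-1}\sum_{i=0}^{k-1}g(x_{i+j}-x_i).$$
For each $j$, the arguments are integers with sum $jn$. Since $g$ is concave on $(0,n)$, the inner sum is largest when they differ by at most one. This holds for $S_0$. ∎

## III. Systematic DFT Frames Near Half Rate

For $n\neq2k$, put
$$r=|n-2k|,\qquad \varepsilon=r/n,\qquad Z=1/\varepsilon,\qquad \ell=\log Z .$$
In this section and the next, $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant.

### A. Defects and Construction

A *defect* is the midpoint of two adjacent rows that are both systematic or both parity. Let $N=N(S)$ be the number of defects. The number of adjacent pairs of the rarer type is $(N-r)/2$. Hence $N\ge r$, with equality for every evenly spaced pattern.

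Suppose $k<n/2$. The rows of $S_0$ are $x_j=2j+\lfloor jr/k\rfloor$. All gaps equal 2, except for $r$ gaps of length 3. These end at $x_{j_i}$, where $j_i=\lceil ik/r\rceil$ and $0\le i<r$.

For an integer $0\le J\le Z/100$, define $S_J$ by moving each of
$$x_{j_i+1},\ x_{j_i+3},\ \dots,\ x_{j_i+2J-1}$$
back by one position, for every $i$. For $k>n/2$, take complements. With × for data and − for parity, the change near a long gap is:

```
S_0 :  × − × − − × − × − × − × − × − ×
S_2 :  × − × − − × × − − × × − − × − ×
```

Put $a_i=x_{j_i}-3/2$, so that $|a_i-iZ|\le3/2$. The defects of $S_J$ are $a_i+2u$ for $0\le u\le2J$. Thus $N(S_J)=(2J+1)r$.

### B. Exact Formulas for the Variance

Complementation and repetition preserve $\Delta$, $\varepsilon$, $N/n$ and the construction of $S_J$. By Lemma 1, we may therefore assume here and in the Appendix that $k<n/2$, that $k$ is even, and that $4\mid n$. Define
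$$D(x)=\frac{2\sin(\pi x/2)}{\pi\delta(x)},\qquad Y_s(x)=\frac{L_s(x)}{D(x-s)},\qquad b_s=\sum_{\substack{t\notin S\\ t\equiv s\ (\mathrm{mod}\ 2)}}L_s(t)^2.$$

**Lemma 2.** We have
$$n\Delta(S)=2\sum_{s\in S}b_s-r,\qquad \pi^2b_s=\sum_{e\in\mathbb Z_n+1/2}\frac{(Y_s(e)-1)^2}{\delta(e-s)^2}.\tag{2}$$
If $s$ has a systematic neighbor, then $b_s>1/5$.

*Proof.* Both $L_s^2$ and $(L_s-D(\cdot-s))^2$ are $n$-periodic trigonometric polynomials of degree less than $n/2$. Their averages over any grid of spacing 1 or 2 therefore equal their means. On the grid $s+2\mathbb Z$, their sums are $1+b_s$ and $b_s$. On any unit grid, their sums are thus $2+2b_s$ and $2b_s$.

Using the integer grid for the first polynomial and the half-integer grid for the second gives (2). If $s$ has a systematic neighbor, the integer grid also gives $2b_s\ge D(1)^2\ge4/\pi^2$. ∎

Give each half-integer $e$ the charge $q_e=(\sigma_{e-1/2}+\sigma_{e+1/2})/2$. It equals $\pm1$ at defects and zero elsewhere, and $\sum_eq_e=-r$. Define
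$$f(x)=\prod_e\delta(x-e)^{q_e},\qquad p(x)=\frac{f'(x)}{f(x)}=\frac\pi n\sum_eq_e\cot\frac{\pi(x-e)}n,\qquad \eta(x)=\sum_e\frac{|q_e|}{|x-e|^2}.$$

**Lemma 3.** There is a function $\theta$ on $\mathbb Z_n$ with $|\theta|\lesssim\eta\lesssim1$ such that, for $s\in S$, $t\notin S$ and $x\in\mathbb Z_n$,
$$L_s(t)^2=\frac{4\,\mathrm e^{\theta(t)-\theta(s)}}{\pi^2\delta(t-s)^2}\left|\frac{f(t)}{f(s)}\right|,\tag{3}$$
$$Y_s(x-\tfrac12)\,Y_s(x+\tfrac12)=\mathrm e^{-\theta(s)}\frac{f(x)}{f(s)}.\tag{4}$$

*Proof.* Let
$$\rho(j)=g(j)-\tfrac12g(j-\tfrac12)-\tfrac12g(j+\tfrac12)=-\tfrac12\log\Big(1-\frac{\sin^2(\pi/2n)}{\sin^2(\pi j/n)}\Big).$$
For $1\le j\le n/2$, this is positive, decreasing and $O(j^{-2})$. Put
$$\theta(x)=\sum_{y\ne x}\big(\sigma_y-(-1)^{y-x}\sigma_x\big)\rho(y-x).$$
For $y$ to the right of $x$, the bracket equals $2\sum_{x<e<y}(-1)^{y-e-1/2}q_e$. A symmetric formula holds on the left. Summing first over $y$ gives, for each defect $e$, an alternating series of size $O(|x-e|^{-2})$. Hence $|\theta|\lesssim\eta$.

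By the definition of $\rho$, we have $W(x)=\log|f(x)|+\theta(x)+\gamma_n\sigma_x+\text{const}$, where $\gamma_n$ depends only on $n$. With (1), this proves (3) up to a factor depending only on $n$. The calculation holds for patterns of any size. For the alternating pattern, $f=1$, $\theta=0$ and $L_s=D(\cdot-s)$, which identifies the factor.

Finally, $Y_s(x)$ is a constant times $\prod_y\delta(x-y)^{m_y}$, where $m_y=(\sigma_y-(-1)^{y-s})/2$. Since $m_y+m_{y+1}=q_{y+1/2}$, the left side of (4) is a constant times $f(x)$. As $m_s=0$ and $Y_s(s)=1$, its value at $x=s$ is $\exp(-2\sum_{y\ne s}m_y\rho(y-s))=\mathrm e^{-\theta(s)}$. ∎

## IV. Main Results on the Variance

The following bounds describe a tradeoff. Extra defects lower a logarithmic term, but each has a fixed cost.

**Theorem 1.** If $0<\varepsilon\le\varepsilon_0$, then every pattern $S$, with $N=N(S)$, satisfies
$$\Delta(S)\ge\frac{2\varepsilon}{\pi^2}\log^2\frac nN+c\,\frac Nn-C\varepsilon\ell .$$

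*Proof.* See Appendix A. ∎

**Theorem 2.** If $0<\varepsilon\le\varepsilon_0$ and $0\le J\le Z/100$, then, with $N=(2J+1)r$,
$$\Delta(S_J)\le\frac{2\varepsilon}{\pi^2}\log^2\frac nN+C\,\frac Nn+C\varepsilon\ell .$$

*Proof.* See Appendix B. ∎

## V. Characterization of the Best Systematic Frames

### A. Rates Near One Half

**Theorem 3.** There is an absolute constant $\varepsilon_0>0$ such that the following hold whenever $0<|n-2k|/n\le\varepsilon_0$.

1. The least excess variance is
$$\Delta^*=\frac{2\varepsilon}{\pi^2}\big(\ell^2-2\ell\log\ell+O(\ell)\big),$$
and $\Delta(S_{\lfloor\ell\rfloor})=\Delta^*+O(\varepsilon\ell)$.
2. The least excess variance among evenly spaced patterns is $\frac{2\varepsilon}{\pi^2}(\ell^2+O(\ell))$. In particular, no evenly spaced pattern is optimal.
3. Every optimal pattern has $\asymp r\ell$ adjacent pairs of the rarer type of row. Even spacing allows none.

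*Proof.* Write $N=ur\ell$. Expanding the square in Theorem 1 gives
$$\Delta(S)\ge\frac{2\varepsilon}{\pi^2}(\ell-\log\ell)^2+\varepsilon(\ell-\log\ell)\Big(cu-\frac4{\pi^2}\log u\Big)-C\varepsilon\ell .$$
The last bracket is bounded below, and it tends to infinity as $u\to0$ or $u\to\infty$. Theorem 2 with $J=\lfloor\ell\rfloor$ now proves part 1. It also forces $u\asymp1$ for an optimal pattern, which proves part 3 after decreasing $\varepsilon_0$.

For part 2, use Theorem 1 with $N=r$ and Theorem 2 with $J=0$. ∎

For example, if $n=2k+1$ and $n\to\infty$, the least variance is
$$1+\frac{2}{\pi^2n}\big(\log^2n-2\log n\log\log n+O(\log n)\big).$$

### B. Arbitrary Rates

**Theorem 4.** Let $1\le k<n$ and $\kappa=\min(k,n-k)$. Let $\alpha$ be the distance from $n/\kappa$ to the nearest integer. If $\alpha=0$, then $\Delta^*=\Delta(S_0)=0$. Otherwise,
$$\Delta^*\asymp\Delta(S_0)\asymp\begin{cases}\alpha\log^2(1/\alpha),&n/\kappa<5/2,\\[2pt](\kappa/n)^2\,\alpha\log(1/\alpha),&n/\kappa\ge5/2.\end{cases}$$

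*Proof.* By Lemma 1, assume $k=\kappa$. Since $\operatorname{tr}K_S=k$, we have $\Delta\ge0$. If $\alpha=0$, then $K_{S_0}=I$, which settles that case.

If $0<\varepsilon\le\varepsilon_0$, then $\alpha\asymp\varepsilon$, and the claim follows from Theorems 2 and 3.

In the remaining cases, $k/n\le(1-\varepsilon_0)/2$. After a common shift, Proposition 1 applies to $S_0$ with $d=k/(2n)$. The eigenvalues $\lambda_i$ of $K_{S_0}$ therefore lie in $[c,4]$. For any $S$, the inequality $1/\lambda-1\ge-\log\lambda$ and Proposition 2 give
$$k\Delta(S)\ge-\log\det K_{S_0}=\sum_i(\lambda_i-1-\log\lambda_i).$$
Also $k\Delta(S_0)=\sum_i(\lambda_i-1)^2/\lambda_i$. Hence both $k\Delta^*$ and $k\Delta(S_0)$ are comparable to $\|K_{S_0}-I\|_F^2$.

For $1\le j\le k/2$, the difference $m=x_{i+j}-x_i$ in $S_0$ is $\lfloor jn/k\rfloor$ or $\lceil jn/k\rceil$. The corresponding entry of $K_{S_0}$ has modulus
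$$\frac{|\sin(\pi km/n)|}{k\sin(\pi m/n)}\asymp\frac kn\cdot\frac{|m-jn/k|}{j}.$$
The mean of $m$ over $i$ is $jn/k$, so its variance is comparable to $\operatorname{dist}(j\alpha,\mathbb Z)$. Since $1/k\le\alpha\le1/2$,
$$\frac1k\|K_{S_0}-I\|_F^2\asymp\frac{k^2}{n^2}\sum_{1\le j\le k/2}\frac{\operatorname{dist}(j\alpha,\mathbb Z)}{j^2}\asymp\frac{k^2}{n^2}\,\alpha\log\frac1\alpha .$$
If $n/k<5/2$ in these remaining cases, then $\alpha\asymp1$, and the two stated expressions are comparable. ∎

## VI. Conclusions

The least excess variance of a systematic DFT frame is now known within constant factors at every rate, and to two terms as the rate approaches $1/2$. Maximally even rows always give the right order. Sufficiently near half rate, but not at it, even spacing loses $(4/\pi^2+o(1))\varepsilon\ell\log\ell$, and the optimum requires many uneven gaps.

We have not computed $\varepsilon_0$, and this asymptotic effect need not be visible at short block lengths. The exact minimizers and the term of order $\varepsilon\ell$ are not determined here.

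## Appendix

### A. Proof of Theorem 1

On the integers, put $w=|p|+\eta$ and $\beta=p^2+\eta$, and let $P=\sum_xw(x)$.

For half-integers $e,e'$, the sum $\sum_x\cot\frac{\pi(x-e)}n\cot\frac{\pi(x-e')}n$ equals $n^2-n$ if $e=e'$ and $-n$ otherwise. Hence $\sum_xp(x)^2\le\pi^2N$. Also $\sum_x\eta\asymp N$ and $\sum_x\eta^{2/3}\lesssim N$. Using $|p|^{4/3}\le|p|+p^2$, we obtain
$$\sum_x\beta\lesssim N\lesssim P,\qquad \sum_x\beta^{2/3}\lesssim P,\qquad P\lesssim N+\sum_{s\in S}|p(s)|.\tag{5}$$
For the last bound, use $|p(x\pm1)-p(x)|\lesssim\eta(x)$ at rows adjacent to $S$. The other parity rows number $O(N)$, and Cauchy–Schwarz applies to them.

Expanding each factor of $f$ gives, for integer $x$ and $|z|<1/2$,
$$\log\frac{f(x+z)}{f(x)}=zp(x)+O\Big(\eta(x)z^2\log\frac2{1-2|z|}\Big),\tag{6}$$
$$\left|\frac{f(x+z)}{f(x)}\right|\lesssim\frac{\mathrm e^{|p(x)|}}{1-2|z|},\qquad \left|\log\left|\frac{f(x\pm1)}{f(x)}\right|\right|\lesssim w(x).\tag{7}$$

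#### 1) Two logarithmic integrals

**Lemma 4.** Let $s\in S$, $h=f/f(s)$ and $\lambda>0$. Then
$$\int_0^n\log\Big(1+\frac{(h(x)-1)^2}{\lambda^2}\Big)\frac{dx}{\delta(x-s)^2}\ge\frac{2\pi|p(s)|}{\lambda},\tag{8}$$
$$\int_0^n\log\Big(1+\frac{p(x)^2}{\lambda^2}\Big)dx\ge2n\log\Big(1+\frac{\pi\varepsilon}{\lambda}\Big).\tag{9}$$

*Proof.* Substitute $X=(\pi/n)\cot(\pi(x-s)/n)$, so that $|dX|=dx/\delta(x-s)^2$. Then $h$ is a constant times
$$(X^2+\pi^2/n^2)^{r/2}\prod_e(X-X_e)^{q_e},$$
with real $X_e$. As $r$ is even, this is rational with only real poles. At infinity, $h=1+p(s)/X+O(X^{-2})$. Therefore
$$1+\mathrm i(h-1)/\lambda=\prod_j\frac{X-\zeta_j}{X-t_j},\qquad t_j\in\mathbb R,\qquad \sum_j\operatorname{Im}\zeta_j=-p(s)/\lambda .$$
The symmetric integral over $\mathbb R$ of $\log|(X-\zeta)/(X-t)|$ is $\pi|\operatorname{Im}\zeta|$. This proves (8).

As a rational function of $\mathrm e^{2\pi\mathrm ix/n}$, the function $1-\mathrm ip/\lambda$ has all its poles on the unit circle. Its value at the origin is $1+\pi\varepsilon/\lambda$. Jensen's formula gives (9). ∎

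#### 2) A bound for one row

For integers $j\ge0$, let $w_j(s)$ and $\beta_j(s)$ be the sums of $w$ and $\beta$ over $|x-s|\le2^j$. By (7), there is an absolute constant $C_0$ such that
$$|h(x+z)|\lesssim\frac{\mathrm e^{C_0w_j(s)/4}}{1-2|z|}\qquad(|x-s|\le2^j,\ |z|<1/2).\tag{10}$$
Call $j$ *active* for $s$ if $C_0w_j(s)>j+1$. Put
$$B_s=\sum_{j\ \rm active}4^{-j}\beta_j(s),\qquad R_s=\sum_{j\ge0}2^{-7j/4}\beta_j(s).$$
Note that $B_s\le R_s$ and $\beta(s)\le R_s$.

**Lemma 5.** If $s\in S$ and $b_s\le1$, then for every $\Lambda>0$,
$$\pi^2b_s\ge2|p(s)|(\log\Lambda-C)-C\Lambda B_s-C\sqrt\Lambda\,R_s.\tag{11}$$

*Proof.* For real $a,b$ with $ab=u$,
$$\tfrac12\big[(a-1)^2+(b-1)^2\big]=\tfrac12(a+b-1)^2+\tfrac12-u\ge\Xi(u).$$
Here $\Xi(u)=(\sqrt u-1)^2$ for $u\ge1/4$, and $\Xi(u)=1/2-u$ otherwise.

Let $u_x=\mathrm e^{-\theta(s)}h(x)$, and let $\omega_x$ be the smaller of the two numbers $\delta(x\pm\frac12-s)^{-2}$. By (2) and (4),
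$$\pi^2b_s\ge\sum_{x\ne s}\omega_x\Xi(u_x).\tag{12}$$
Since $b_s\le1$, the same formulas give $|u_x|\lesssim|x-s|^2$ for $x\ne s$. Consequently, for an absolute constant $C_1$,
$$\sup_{|z|\le1/2}\delta(x+z-s)^{-2}\le\Big(1+\frac C{|x-s|}\Big)\omega_x\le\Big(1+\frac{C_1}{\sqrt{1+|u_x|}}\Big)\omega_x.\tag{13}$$

Let $\lambda_0\ge1$ be a large absolute constant. We may assume $\Lambda>\lambda_0$, since (11) is otherwise trivial for $C\ge\log\lambda_0$. Define
$$\Theta(u)=\frac1\pi\int_{\lambda_0}^\Lambda\Big(1-\sqrt{\lambda_0/\lambda}\Big)\log\Big(1+\frac{(u-1)^2}{\lambda^2}\Big)d\lambda .$$
By (8),
$$\int_0^n\frac{\Theta(h(x))}{\delta(x-s)^2}\,dx\ge2|p(s)|\big(\log(\Lambda/\lambda_0)-2\big).\tag{14}$$
We shall bound this integral by the sum in (12).

Write $v=|u-1|$. Always $\Theta(u)\le v^2/(\pi\lambda_0)$. If $v\ge\lambda_0$, the identity $\int_0^\infty\log(1+v^2/\lambda^2)\,d\lambda=\pi v$ and the loss in weight on $\lambda\le v$ give
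$$\Theta(u)\le v-\frac{\log2}{\pi}\sqrt{\lambda_0v}.$$
On the other hand, $\Xi(u)\gtrsim\min(v,v^2)$ and $\Xi(u)\ge v-2\sqrt v-1$. Consider separately $v$ below a large constant, $v$ between that constant and $\lambda_0$, and $v\ge\lambda_0$. In the middle range, $\Theta\le v/\pi$. For large enough $\lambda_0$, all three ranges give
$$\Big(1+\frac{C_1}{\sqrt{1+|u|}}\Big)\Theta(u)\le\Xi(u).\tag{15}$$

Differentiation under the integral gives
$$|\Theta'|\le\min(1,\Lambda/v),\qquad |\Theta''|\lesssim\min\big((1+v)^{-1},\Lambda(1+v)^{-2}\big).$$
Thus the first two derivatives of $F(y)=\Theta(h(x)\mathrm e^y)$ are $O(\min(\Lambda,|h(x)|\mathrm e^y))$.

For an integer $x$, take the least $j\ge0$ with $|x-s|\le2^j$. Set $M_x=\Lambda$ if $j$ is active, and $M_x=2^{j/4}\sqrt\Lambda$ otherwise. In the inactive case, the numerator in (10) is $O(2^{j/2})$. In both cases, therefore,
$$|F'|+|F''|\lesssim M_x(1-2|z|)^{-1/2}$$
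between $y=0$ and $y=\log(h(x+z)/h(x))$.

Apply Taylor's formula with (6). The term linear in $z$ integrates to zero, so
$$\int_{-1/2}^{1/2}\Theta(h(x+z))\,dz\le\Theta(h(x))+CM_x\beta(x)\le\Theta(u_x)+C\eta(s)|u_x|+CM_x\beta(x).$$
At $x=s$, we have $F(0)=F'(0)=0$. The same estimates then give
$$\int_{-1/2}^{1/2}\frac{\Theta(h(s+z))}{\delta(z)^2}\,dz\lesssim M_s\beta(s).$$

Sum over $x$, using (12), (13) and (15). The terms involving $M_x$ total $O(\Lambda B_s+\sqrt\Lambda R_s)$. Since $|u|\lesssim1+\Xi(u)$, we also have $\sum_{x\ne s}|u_x|/|x-s|^2\lesssim1$. The remaining error is therefore $O(\eta(s))=O(R_s)$. Comparison with (14) proves (11). ∎

#### 3) Summing over the rows

By (5),
$$\sum_sR_s\lesssim N,\qquad \sum_sR_s^{2/3}\lesssim\sum_j2^{-7j/6}\,2^j\sum_x\beta(x)^{2/3}\lesssim P.\tag{16}$$
A given $j$ is active for at most $C\min(n,2^jP/(j+1))$ rows, and $\sum_s\beta_j(s)\lesssim2^jN$. Apply Cauchy–Schwarz at each $j$, and split the sum at $2^j=Z$. This gives
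$$\sum_s\sqrt{B_s}\lesssim\sum_j\sqrt{N\min\big(n2^{-j},P/(j+1)\big)}\lesssim\sqrt{NP\ell}+\sqrt{Nr}\lesssim\sqrt{NP\ell}.\tag{17}$$

Let $0<\mu\le1/10$ and $\varphi(p)=|p|\log_+(\mu/|p|)$, so that $\varphi\le\mu$. Split $S$ into
$$S'=\{s\in S:b_s<1/5,\ |p(s)|\le\mu\},\qquad S''=S\setminus S'.$$
For $s\in S'$ with $p=p(s)\ne0$, use (11) with
$$\Lambda=\min\big(A\mu/|p|,\ |p|/B_s,\ p^2/R_s^2\big),$$
where $A$ is a large absolute constant. Both error terms are then $O(|p|)$. Moreover,
$$|p|\log\Lambda\ge|p|\log\frac{A\mu}{|p|}-2\sqrt{A\mu B_s}-3(A\mu R_s^2)^{1/3},$$
by the inequalities $\log_+t\le2t^{1/2}$ and $\log_+t\le3t^{1/3}$. Hence
$$\pi^2b_s\ge2\varphi(p(s))+|p(s)|-C\sqrt{\mu B_s}-C\mu^{1/3}R_s^{2/3}\qquad(s\in S').\tag{18}$$
This is trivial when $p(s)=0$.

For $s\in S''$, we have $2\varphi(p(s))\le b_s$. We also have $|p(s)|\lesssim b_s+R_s$. If $b_s\le1$, this follows from (11) with a large constant $\Lambda$. Otherwise it follows from $|p|\le1+p^2$.

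By Lemma 2, every adjacent systematic pair lies in $S''$, and $N\le r+10\sum_{S''}b_s$. With (5) and (16), this yields
$$P\lesssim r+\sum_{S'}|p(s)|+\sum_{S''}b_s .$$
Combining this with (16)–(18), we obtain an absolute $c_1>0$ such that
$$\pi^2\sum_Sb_s\ge2\sum_S\varphi(p(s))+c_1P-C\big(r+\sqrt{\mu NP\ell}+\mu^{1/3}P\big).\tag{19}$$

#### 4) The main term

For $\nu>0$, define
$$\Psi_\nu(p)=\frac1\pi\int_0^\nu\log\frac\nu\lambda\,\log\Big(1+\frac{p^2}{\lambda^2}\Big)d\lambda .$$
By (9) and $\log(1+t)\ge t/(1+t)$,
$$\int_0^n\Psi_\nu(p(x))\,dx\ge2r\int_0^\nu\log\frac\nu\lambda\,\frac{d\lambda}{\lambda+\pi\varepsilon}\ge r\log_+^2\frac\nu{\pi\varepsilon}.\tag{20}$$

The ratio $\Psi_\nu(p)/|p|$ depends only on $y=\nu/|p|$. It is at most $\log_+y+C$, and it tends to zero with $y$. Choosing $\nu$ to be a small absolute multiple of $\mu$ therefore gives
$$\Psi_\nu(p)\le\varphi(p)+c_1|p|/8.\tag{21}$$
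Differentiation gives $|\Psi_\nu'(p)|\lesssim(\nu/|p|)^{1/4}$, and so
$$|\Psi_\nu(a)-\Psi_\nu(b)|\lesssim\nu^{1/4}|a-b|^{3/4}.$$

If $s\in S$ is at distance more than 2 from every defect, then $p(x)=p(s)+O(\eta(s))$ on $[s-1,s+1]$. Also $\sum_s\eta(s)^{3/4}\lesssim N$. These intervals cover the circle except for $O(N)$ unit intervals centered at integers $x$. On each of the latter, $|p(x+z)|\lesssim|p(x)|+(1-2|z|)^{-1}$. Hence
$$\int_0^n\Psi_\nu(p(x))\,dx\le2\sum_S\Psi_\nu(p(s))+C\nu^{1/4}P.\tag{22}$$

Finally, take $\mu=c_2r/N$, with $c_2$ a small absolute constant. Then
$$C(\mu^{1/3}+\nu^{1/4})\le c_1/4,\qquad C\sqrt{\mu NP\ell}\le c_1P/4+Cr\ell .$$
Equations (19)–(22) give
$$\pi^2\sum_Sb_s\ge r\log_+^2\frac{cn}N+\frac{c_1}4P-Cr\ell .$$
Since $0\le\log(n/N)\le\ell$, removing the factor $c$ inside the logarithm costs $O(r\ell)$. The theorem follows from $P\gtrsim N$ and (2). ∎

### B. Proof of Theorem 2

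Call the interval $[a_i,a_i+4J]$ a *core*. The charge of $S_J$ at $a_i+2u$ is $-(-1)^u$. Put $\Gamma(x)=\sum_ig(x-a_i)$. At each positive charge $e$, for integer $x$,
$$g(x-e)-\tfrac12g(x-e-2)-\tfrac12g(x-e+2)=O(|x-e|^{-2}).$$
Summing these relations gives
$$\log|f(x)|=-\tfrac12\Gamma(x)-\tfrac12\Gamma(x-4J)+\text{const}+O(\eta(x)).\tag{23}$$

Let $a_i$ be the point of $\{a_0,\dots,a_{r-1}\}$ nearest to $x$, and put $d(x)=|x-a_i|$. With $u=x-iZ$,
$$\sum_{m\ne i}g(x-mZ)=\log\left|\frac{\sin(\pi u/Z)}{\sin(\pi u/n)}\right|=\log r+O(d(x)/Z).$$
For $m\ne i$, the correction $g(x-a_m)-g(x-mZ)$ is $O(|x-mZ|^{-1})$, and its derivative is $O(|x-mZ|^{-2})$.

To compare two integers $x$ and $x'$, use the first estimate when $|x-mZ|\le2|x-x'|+2Z$, and the derivative estimate otherwise. This gives
$$\Gamma(x)-\Gamma(x')=\log\frac{d(x)}{d(x')}+O\Big(\frac{d(x)+d(x')+\log(2+|x-x'|/Z)}{Z}\Big).$$
Put $\Omega(x)=\sqrt{d(x)\,d(x-4J)}$. By (3) and (23),
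$$L_s(t)^2=\frac{4\,\Omega(s)\,\mathrm e^{E}}{\pi^2\,\Omega(t)\,\delta(t-s)^2},\tag{24}$$
where
$$|E|\lesssim\eta(s)+\eta(t)+\frac{d(s)+d(t)+J+\log(2+|t-s|/Z)}Z .$$

We must sum (24) over $s\in S_J$ and $t\notin S_J$ of the same parity.

First suppose $|t-s|\ge Z/8$. For large $Z$, we have $\mathrm e^E\lesssim(|t-s|/Z)^{1/2}$ and $\Omega(s)\lesssim Z$. These pairs therefore contribute $O(\sum_t1/\Omega(t))=O(r\ell)$.

For the other pairs, $E=O(1)$. The short arc from $s$ to $t$ contains a defect, since the two rows have equal parity and opposite type. It thus meets exactly one core. Fix this core, and let $y$ and $\xi$ be the distances of $s$ and $t$ from it. Put $J_1=J+1$.

Within distance $2J_1$ of the core, $\Omega(x)\asymp\sqrt{J_1d'(x)}$, where $d'(x)\ge1/2$ is the distance to the nearer endpoint. There are four cases.

- **$\xi\le J_1$ and $y\le2J_1$.** Here $\Omega(s)/\Omega(t)\lesssim|t-s|^{1/2}$. There are $O(J_1)$ choices of $t$, so the contribution is $O(J_1)$.
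- **$\xi\le J_1$ and $y>2J_1$.** Each term is $O(1/(y\,\Omega(t)))$. The sum of $1/\Omega(t)$ over these $t$ is $O(1)$, so the contribution is $O(\ell)$.
- **$\xi>J_1$ and $y\le\xi$.** Here $\Omega(s)\lesssim\Omega(t)$ and $|t-s|\ge\xi$. There are $O(\xi)$ choices of $s$ for each $t$, so the contribution is $O(\ell)$.
- **$J_1<\xi<y$.** The rows lie on opposite sides of the core. We have $\Omega(t)\ge\xi$, $\Omega(s)\le y+2J$, $|t-s|\ge y$ and $\eta(s)+\eta(t)\lesssim1/\xi$. Thus
$$L_s(t)^2\le\frac4{\pi^2\xi y}\Big(1+O\Big(\frac{J_1}\xi+\frac yZ\Big)\Big).$$

In the last case, $\xi$ and $y$ run through progressions of step 2 below $Z/8$, and there are two choices of sides. The error terms sum to $O(\ell)$. The contribution is therefore at most
$$2\cdot\frac4{\pi^2}\cdot\frac14\cdot\frac12\log^2\frac Z{J_1}+O(\ell).$$
Summing over the $r$ cores gives
$$\sum_sb_s\le\frac r{\pi^2}\log^2\frac Z{J+1}+O\big(r(\ell+J)\big).$$
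Since $n/N=Z/(2J+1)$, the theorem follows from (2). ∎
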